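# The Number of Shifts Needed for Approximate Forward-Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-flatness of a discrete-time system is decided by a decreasing sequence of codistributions, which has to end with zero. We ask what a nonzero last codistribution means if flatness is only required up to terms of degree higher than $N$. For analytic systems whose linearization at an equilibrium is controllable and has independent inputs, we prove that the minimal number of shifts in the parameterization then grows like $\gamma N$ with a constant $\gamma>0$. We determine this number exactly for generic quadratic terms, and the constant $\gamma$ for all such systems with one input. If backward-shifts are admitted, a number of shifts proportional to $\log N$ always suffices, and so does a dynamic feedback of logarithmic dimension. For generic systems with two states and one input, the best degree attainable with $R$ consecutive values of the flat output is exactly $R-1$ with forward-shifts only. With both kinds of shifts, it is exactly the $(R+1)$-th Fibonacci number minus one.

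## 1 Introduction

Flatness, which goes back to Fliess, Lévine, Martin and Rouchon [4], means that the trajectories of a control system can be parameterized by a freely assignable output. In discrete time, the parameterization involves finitely many shifts of this output. Their number determines how much of a reference trajectory a feedforward controller has to know, and how many states a linearizing dynamic feedback needs.

Two notions have to be distinguished. Forward-flatness admits only forward-shifts and corresponds to endogenous dynamic feedback in the sense of [1], whereas the general notion of [3], [6] also admits backward-shifts. Building on the decomposition theorem of [11], forward-flatness was characterized in [10] by a sequence of distributions. Kolar, Schrotshamer and Schöberl [12] gave a dual test with codistributions $P_1\supset P_2\supset\dots\supset P_{\bar k}$. Under constant rank assumptions, the system is forward-flat if and only if $P_{\bar k}=0$. Time-reversed versions were obtained in [13], [17]. For a system that fails the test, these results do not say how well it can be approximated by flat ones.

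Approximation in the sense of Taylor expansions is a classical topic. Approximate static feedback linearization was introduced in [14] and studied for discrete-time systems in [15]. For linearly controllable continuous-time systems, dynamic feedback was used to remove the quadratic terms in [9] and terms of higher degree in [8]. The quadratic discrete-time problem is treated in [2], and higher-degree normal forms in [7], [16]. We are not aware of earlier results that determine how the minimal number of shifts, or the minimal dimension of the feedback, grows with the degree.

This is the question of the present paper. We consider analytic systems whose linearization at an equilibrium is controllable and has independent inputs, and denote its largest controllability index by $\kappa$. Let $R(N)$ be the minimal number of consecutive values of the output that are needed to parameterize the state up to degree $N$ in the sense of forward-flatness. We prove the following.

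1. The limit $\gamma=\lim R(N)/N$ exists. If $P_{\bar k}\neq0$, it is positive, with a lower bound that can be read off from the last step of the test. Under the constant rank assumptions of [12], $R(N)$ is therefore either bounded or asymptotically linear, and the test decides which (Theorem 8).
2. For generic quadratic terms, $R(N)=(\kappa-1)N+1$ for all $N$ (Theorem 10). For every single-input system, $\gamma$ is an explicit rational number (Theorem 12).
3. With backward-shifts, the number of values needed is at most $(\kappa-1)\log_\tau N$ plus a constant, where $\tau$ is the golden ratio (Theorem 14). Under a nondegeneracy condition the logarithmic order is optimal, and if moreover $\kappa=2$, the construction is optimal for every $N$ (Theorem 15, Corollary 16).

Thus, for every system in our class that fails the test, excluding backward-shifts increases the required number of shifts at least exponentially.

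Section 2 fixes the notation, and Section 3 defines approximate flatness and relates it to dynamic feedback. Section 4 replaces approximate parameterizations by exact formal ones. The results on forward-shifts are proved in Section 5 and those on backward-shifts in Section 6. Section 7 contains two examples.

## 2 Notation and Algebraic Preliminaries

Let $y=(y^1,\dots,y^m)$. Its shifts are denoted by $y_{[k]}$, $k\in\mathbb Z$, and $y_{[a,b]}=(y_{[a]},\dots,y_{[b]})$. By a *series* we mean a real formal power series in these variables whose homogeneous parts each involve finitely many variables. The shift operator $\delta$ replaces every $y_{[k]}$ by $y_{[k+1]}$. We write $\partial_k$ for the Jacobian matrix with respect to $y_{[k]}$, so that $\partial_k\delta=\delta\partial_{k-1}$.

The order $\operatorname{ord}h$ of a series or an analytic function is the lowest degree occurring in it, with $\operatorname{ord}0=\infty$. For vectors and matrices we take the minimum over the entries. The notation $h=O(N)$ means $\operatorname{ord}h\ge N$. In particular, $O(1)$ denotes a term that vanishes at the origin.

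A tuple $X$ of series without constant terms is a *submersion* if its linear parts are linearly independent. Then $\operatorname{ord}h(X)=\operatorname{ord}h$ for every power series $h$, because the terms of lowest degree cannot cancel.

The same reasoning gives the following rule. Let $\Xi$ be an $m$-tuple of series without constant terms such that $\partial_0\Xi$ is invertible at the origin. If the series $c_\beta$, $\beta\in\mathbb N_0^m$, are independent of $y_{[0]}$, then

$$\operatorname{ord}\sum_\beta \Xi^\beta c_\beta=\min_\beta\big(|\beta|+\operatorname{ord}c_\beta\big).\tag{1}$$

The Fibonacci numbers are $\Phi_1=\Phi_2=1$, $\Phi_{r+2}=\Phi_{r+1}+\Phi_r$, and $\tau=(1+\sqrt5)/2$.

## 3 Discrete-time Systems and Approximate Flatness

Throughout the paper,

$$x^+=f(x,u),\qquad \dim(x)=n,\quad\dim(u)=m,\tag{2}$$

is analytic near an equilibrium at the origin. We assume that its linearization there satisfies the Kalman rank condition and that $\operatorname{rank}\partial_uf(0)=m$.

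Let $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge1$ be the controllability indices. After a linear state transformation, the state has components $x^j_i$, $j=1,\dots,m$, $i=1,\dots,\kappa_j$, with $x_i^{j,+}=x^j_{i+1}+O(2)$ for $i<\kappa_j$. Put $Cx=(x^1_1,\dots,x^m_1)$. Then $\theta=f(x,u)$ and $\xi=Cx$ are adapted coordinates in the sense of [12]. The inverse transformation $x=g(\theta,\xi)$, $u=g_u(\theta,\xi)$ satisfies

$$g^j_1=\xi^j,\qquad g^j_{i+1}=\theta^j_i+O(2),\quad i<\kappa_j.\tag{3}$$

The map $g$ describes the system in reversed time, as in [13], [17].

**Definition 1.** An *approximate parameterization* of degree $N\ge1$ and length $R$ is a pair of polynomial maps

$$x=F_x(y_{[a,a+R-1]}),\qquad u=F_u(y_{[a,a+R]})\tag{4}$$

without constant terms such that $F_x$ is a submersion and

$$\delta F_x-f(F_x,F_u)=O(N+1).\tag{5}$$

Write the linear part of $CF_x$ as $T(\delta)y$. The parameterization is *flat* if the matrix $T$ is invertible over $\mathbb R[\delta,\delta^{-1}]$. It is *forward-flat* if $a=0$ and $T$ is invertible over $\mathbb R[\delta]$. The minimal lengths in degree $N$ are denoted by $R^\pm(N)$ in the flat case and by $R(N)$ in the forward-flat case.

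This is the usual definition of forward-flatness, read modulo $O(N+1)$. Indeed, substituting (4) and its shifts maps polynomials in $(x,u,u_{[1]},\dots)$ to polynomials in $(y,y_{[1]},\dots)$. By (5), the substitution commutes with the shift modulo $O(N+1)$. It is bijective modulo $O(N+1)$ if and only if it is bijective on linear terms, which is the condition on $T$. In this case there is an approximate flat output $y=\varphi(x,u,\dots,u_{[q]})+O(N+1)$.

The same applies to flatness, with the past values of $Cx$ as additional coordinates. In both cases we count only the shifts in (4) and impose no bound on those in $\varphi$. If (2) is forward-flat around the origin, the Taylor polynomials of its parameterization show that $R(N)$ is bounded.

With $X=F_x$, condition (5) is equivalent to

$$E(X):=X-g(\delta X,CX)=O(N+1)\tag{6}$$

together with $F_u=g_u(\delta X,CX)+O(N+1)$. We therefore work with $X$ alone. It may be any series in $y_{[a,a+R-1]}$, since terms of degree higher than $N$ can be discarded.

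By (3), $CE(X)=0$ identically, and the linear part of $X^j_i$ is $\delta^{i-1}(Ty)^j$. Hence $X$ and $(\delta X,CX)$ are submersions whenever $\det T\ne0$. For $m=1$, every approximate parameterization has $T\neq0$.

**Example 2.** For the system

$$x_1^+=x_2+x_1u,\qquad x_2^+=u\tag{7}$$

we have $g_2=\theta_1-\xi\theta_2$. The choice $x_1=y$ leads to

$$x_2=y_{[1]}-y\,y_{[2]}+y\,y_{[1]}y_{[3]}-y\,y_{[1]}y_{[2]}y_{[4]}+\dots,$$

and truncation gives $R(N)\le N+1$. The question is whether another output does better.

A dynamic feedback $z^+=f_z(x,z,v)$, $u=f_u(x,z,v)$ with $\dim(v)=m$ *linearizes* (2) *up to degree* $N$ if, in suitable local state coordinates, the closed loop is a Brunovsky form plus $O(N+1)$. We call it *linearly endogenous* if, in the linearized closed loop, $z$ and $v$ are functions of $x$, $u$ and forward-shifts of $u$. The standard correspondence between feedback and flatness, see [3], carries over.

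**Proposition 3.** *An approximate parameterization of degree $N$ and length $R$ yields a feedback with $\dim(z)=mR-n$ that linearizes (2) up to degree $N$. Conversely, every feedback that linearizes (2) up to degree $N$ yields an approximate parameterization of degree $N$ and length $n+\dim(z)$. In both directions, forward-flat parameterizations correspond to linearly endogenous feedback.*

*Proof.* Put $w=y_{[a,a+R-1]}$ and $v=y_{[a+R]}$. Complete $F_x$ by a linear map $Z$ to a local diffeomorphism $(x,z)=\Psi(w)$. By (5), the feedback $u=F_u(w,v)$, $z^+=Z(\delta w)$ gives $w^+=\delta w+O(N+1)$.

Conversely, identify the Brunovsky chains with shifts of $y$, starting with $y_{[0]}$, and express $x$ and $u$ by them. The resulting map $F_x$ is a submersion and (5) holds.

In both constructions, the linearized feedback is endogenous exactly when $y_{[a]}$ is a linear function of $Cx$ and its forward-shifts. For $a=0$, this is the invertibility of $T$ over $\mathbb R[\delta]$. $\square$

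## 4 Formal Parameterizations

A *formal parameterization* is an $n$-tuple $X$ of series in $y_{[k]}$, $k\ge0$, without constant terms, such that $E(X)=0$ and $T$ is invertible over $\mathbb R[\delta]$. It may involve infinitely many shifts. We show that $R(N)$ measures how fast the dependence on these shifts can decay. Everything in this section also holds if $g$ is only a formal power series.

**Lemma 4.** *Let $S(w,\eta)$ be a power series map with $S(0)=0$ such that $J_0=\partial_wS(0)$ is nilpotent. Then $W=S(\delta W,y)$ has a solution consisting of series in $y_{[k]}$, $k\ge0$, without constant terms. With $J=\partial_wS(\delta W,y)$,*

$$\partial_kW=J\,(\delta J)\cdots(\delta^{k-1}J)\,\delta^k(\partial_0W).\tag{8}$$

*Proof.* The homogeneous part $W_D$ of degree $D$ has to satisfy an equation $(I-J_0\delta)W_D=Q_D$, where $Q_D$ is determined by the parts of lower degree. Since $J_0$ is nilpotent, $I-J_0\delta$ has an inverse that is polynomial in $\delta$. Formula (8) follows from $\partial_kW=J\,\delta(\partial_{k-1}W)$ for $k\ge1$. $\square$

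**Proposition 5.** *We have $R(N)\le R$ if and only if there is a formal parameterization with $\partial_kX=O(N)$ for all $k\ge R$. In this case it can be chosen such that*

$$\operatorname{ord}\partial_kX\ge N\lfloor k/R\rfloor\quad\text{for all }k\ge0.$$

*Proof.* If $\partial_kX=O(N)$ for $k\ge R$, then the terms of $X$ of degree at most $N$ involve only $y_{[0,R-1]}$. Their sum satisfies (6).

Conversely, let $F_x$ be forward-flat of degree $N$ and length $R$, and let $\Psi=(F_x,Z)$ be as in Proposition 3. For $w=(w_0,\dots,w_{R-1})$ define

$$S_0(w,\eta)=(\eta,w_0,\dots,w_{R-2}),$$

$$S(w,\eta)=\Psi^{-1}\Big(g\big(F_x(w),CF_x(S_0)\big),\,Z(S_0)\Big).$$

Condition (6) gives $S=S_0+O(N+1)$. Because $Cg(\theta,\xi)=\xi$, we have $CF_x(S)=CF_x(S_0)$. Therefore the identity

$$F_x(S)=g\big(F_x(w),CF_x(S)\big)$$

holds exactly.

Let $W$ be given by Lemma 4 and put $X=F_x(W)$. Then $E(X)=0$. The linear part of $W$ is $y_{[0,R-1]}$, so $X$ has the same linear part as $F_x$. Finally, $J=J_0+O(N)$ and $J_0^R=0$. Every product of $R$ consecutive shifts of $J$ in (8) is thus $O(N)$. $\square$

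**Corollary 6.** *For all $N$ we have $R(N)\le(\kappa-1)N+1$. Moreover, the following limit exists:*

$$\gamma:=\lim_{N\to\infty}\frac{R(N)}N=\inf_{N\ge1}\frac{R(N)}N .$$

*Proof.* For $\kappa=1$ we can take $X=y$. For $\kappa\ge2$, Lemma 4 with $S=g$ gives a formal parameterization with $CX=y$. Write $J=J_0+J_1$, where $J_1=O(1)$. By (3), $J_0^\kappa=0$, $CJ_1=0$, and $J_0^{\kappa-1}$ vanishes on $\ker C$.

Expand the product of the $k$ shifts of $J$ in (8). A nonzero term with $s$ shifts of $J_1$ has at most $\kappa-2$ factors $J_0$ immediately to the left of each of them, and at most $\kappa-1$ at its right end. Hence $k\le(\kappa-1)(s+1)$. For $k>(\kappa-1)N$ this forces $s\ge N$, and Proposition 5 gives the bound.

Proposition 5 also shows that $R(jN_0)\le jR(N_0)$. Since $R$ is nondecreasing, $R(N)\le\lceil N/N_0\rceil R(N_0)$. Thus $\limsup R(N)/N\le R(N_0)/N_0$ for every $N_0$. $\square$

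For a formal parameterization we write $V_k=\partial_kX$, with $V_{-1}=0$. Differentiating $E(X)=0$ yields

$$V_k-\partial_\xi g\;CV_k=\partial_\theta g\;\delta V_{k-1},\qquad k\ge0,\tag{9}$$

where the derivatives of $g$ are evaluated at $(\delta X,CX)$. The series $\delta X$ and $\delta V_{k-1}$ are independent of $y_{[0]}$, and $T(0)$ is invertible. Hence (1) applies with $\Xi=CX$ when the right-hand side is expanded in powers of $\xi$.

This independence of $y_{[0]}$ also underlies the decomposition theorem of [11]. Here we use it quantitatively.

## 5 Growth of the Number of Forward-shifts

We first relate $\gamma$ to the test for forward-flatness, and then compute it for two classes of systems.

### 5.1 The Sequence of Codistributions

Algorithm 15 of [12] starts from $P_1=\operatorname{span}\{\mathrm dx\}$. Given $P_k$, it forms $P_k\cap\operatorname{span}\{\mathrm d\theta\}$ and extends this intersection to the smallest codistribution $P^+_{k+1}$ that is invariant under Lie derivatives along $\partial_\xi$. Replacing $\theta$ by $x$ then gives $P_{k+1}$.

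We perform these steps over the germs of meromorphic functions, so that no rank assumption is needed. The next lemma shows that the last step is well defined.

**Lemma 7.** *Let the analytic 1-forms $\omega^s=\sum_\beta\xi^\beta\omega^s_\beta(\theta)\,\mathrm d\theta$, with row vectors $\omega^s_\beta$, span $P_k\cap\operatorname{span}\{\mathrm d\theta\}$. Then $P^+_{k+1}$ is spanned by the 1-forms $\omega^s_\beta(\theta)\,\mathrm d\theta$.*

*Proof.* The span $Q$ of these forms is invariant. Its annihilator is spanned by $\partial_\xi$ and by analytic vector fields depending only on $\theta$, and these annihilate every $\omega^s$. Hence $P^+_{k+1}\subset Q$.

On the other hand, $\beta!\,\omega^s_\beta\,\mathrm d\theta$ is the value at $\xi=0$ of the Lie derivative $L^\beta_{\partial_\xi}\omega^s$. The Lie derivatives that correspond to a basis of $Q$ are therefore independent, and $\dim P^+_{k+1}\ge\dim Q$. $\square$

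Since $P_2\subset P_1$ and all steps preserve inclusions, the sequence decreases until $P_{\bar k+1}=P_{\bar k}$. We call the equilibrium *regular* if the standing assumption of [12] holds there, namely that the codistributions and Jacobian matrices occurring in the test have locally constant rank. Theorem 22 of [12] states that, in this case, the system is forward-flat if and only if $P_{\bar k}=0$.

Suppose that $P_{\bar k}\ne0$, and let $\alpha(x)$ be an analytic matrix such that the rows of $\alpha(x)\,\mathrm dx$ are a basis of $P_{\bar k}$. After clearing denominators, $P_{\bar k}\cap\operatorname{span}\{\mathrm d\theta\}$ is spanned by forms

$$\omega^s=\rho^s(\theta,\xi)\,\alpha(g)\,\mathrm dg$$

with analytic row vectors $\rho^s$. By Lemma 7 and $P_{\bar k+1}=P_{\bar k}$, there are an integer $\ell$, an analytic function $\Delta\ne0$ and analytic column vectors $\sigma_{s\beta}$ such that

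$$\Delta(\theta)\,\alpha(\theta)=\sum_s\sum_{|\beta|\le\ell}\sigma_{s\beta}(\theta)\,\omega^s_\beta(\theta).\tag{10}$$

Thus $\ell$ is the order of the Lie derivatives used to recover $P_{\bar k}$ at $\xi=0$, and $\Delta$ is a common denominator.

**Theorem 8.** *If $P_{\bar k}\ne0$, then*

$$R(N)\ \ge\ \gamma N\ \ge\ \frac{N}{\ell+\operatorname{ord}\Delta}\qquad\text{for all }N.$$

*At a regular equilibrium, the following are equivalent:*

*(i) $P_{\bar k}=0$;*

*(ii) the system is forward-flat;*

*(iii) $R(N)$ is bounded;*

*(iv) $\gamma=0$.*

*Proof.* Let $X$ be the formal parameterization of Proposition 5 for $R=R(N)$, and put $a_k=\operatorname{ord}(\alpha(X)V_k)$. We pull $\omega^s$ back by $(\theta,\xi)=(\delta X,CX)$ and compare the coefficients of $\mathrm dy_{[k]}$ in its two representations. Since $g(\delta X,CX)=X$, this gives

$$\rho^s\,\alpha(X)V_k=\sum_\beta(CX)^\beta\,\omega^s_\beta(\delta X)\,\delta V_{k-1},\qquad k\ge1.$$

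The left-hand side has order at least $a_k$. By (1),

$$\operatorname{ord}\big(\omega^s_\beta(\delta X)\,\delta V_{k-1}\big)\ge a_k-|\beta| .$$

Now evaluate (10) at $\theta=\delta X$ and multiply by $\delta V_{k-1}$. As $\delta X$ is a submersion, $\Delta(\delta X)$ has the same order as $\Delta$. We obtain

$$a_k\le a_{k-1}+\ell+\operatorname{ord}\Delta .$$

Since $X$ is a submersion, $\alpha(X)\neq0$ and the matrices $V_k$ jointly have rank $n$ at the origin. Some $a_{k_0}$ is therefore finite. For $k\ge k_0$,

$$N\lfloor k/R\rfloor\le a_k\le a_{k_0}+(k-k_0)(\ell+\operatorname{ord}\Delta).$$

Letting $k\to\infty$ gives $N/R(N)\le\ell+\operatorname{ord}\Delta$. Together with Corollary 6, this proves the inequalities and the implication (iv)$\Rightarrow$(i).

The implication (i)$\Rightarrow$(ii) is the cited theorem of [12], and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. $\square$

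By Proposition 3, if $P_{\bar k}\neq0$, every linearly endogenous feedback that linearizes (2) up to degree $N$ has at least $\gamma N-n$ states.

**Example 9.** For the system (7), the first intersection is spanned by

$$\mathrm dx_2+\theta_2\,\mathrm dx_1=\mathrm d\theta_1-\xi\,\mathrm d\theta_2 .$$

Hence $P_2=P_1$, and (10) holds with $\Delta=1$ and $\ell=1$. Together with Example 2, we get $\gamma=1$.

### 5.2 Generic Systems

For $\kappa=1$ we have $R(N)=1$. For $\kappa\ge2$, consider the $m\times m$ matrix

$$H=\Big(\partial_{\xi^l}\partial_{\theta^j_{\kappa_j}}g^1_2(0)\Big)_{l,j}.$$

The quadratic part of $g^1_2$ is minus the quadratic part of $f^1_1$, written in the linearized adapted coordinates. For a fixed linearization, $\det H\neq0$ is thus an open and dense condition on the quadratic terms of $f$.

**Theorem 10.** *If $\kappa\ge2$ and $\det H\ne0$, then $R(N)=(\kappa-1)N+1$ for all $N\ge1$.*

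*Proof.* Let $X$ be a formal parameterization, and denote the rows of $V_k$ by $V^j_{i,k}$. We first prove the following claim for $k,M\ge1$ and $2\le r\le\kappa$:

> If $V_k=O(M-1)$ and $V^1_{i,k}=O(M)$ for $i\le r$, then $V_{k-1}=O(M-1)$ and $V^1_{i,k-1}=O(M)$ for $i\le r-1$.

Since $\partial_\xi g^j_{i+1}=O(1)$, the left-hand side of (9) is $O(M-1)$ in all rows, and $O(M)$ in the rows belonging to $g^1_2,\dots,g^1_r$. By (1), the $n$ row vectors

$$\partial_\theta g^j_{i+1}(\delta X,0)\quad(1\le i<\kappa_j),\qquad \partial_{\xi^l}\partial_\theta g^1_2(\delta X,0)\quad(1\le l\le m)$$

all give $O(M-1)$ when multiplied by $\delta V_{k-1}$. They are independent at the origin by (3) and $\det H\ne0$. Hence $V_{k-1}=O(M-1)$.

For $i\le r-1$, rule (1) moreover gives $\partial_\theta g^1_{i+1}(\delta X,0)\,\delta V_{k-1}=O(M)$. By (3), this expression equals $\delta V^1_{i,k-1}+O(M)$, which proves the claim.

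Applying the claim for $r=\kappa,\dots,2$ shows that $V_k=O(M)$ with $k\ge\kappa-1$ implies

$$V_{k-\kappa+1}=O(M-1),\qquad V^1_{1,k-\kappa+1}=O(M).$$

Now suppose that $R(N)\le(\kappa-1)N$. By Proposition 5, we can choose $X$ such that $V_{k+(\kappa-1)N}=O(N)$ for all $k\ge0$. Using the last implication for $M=N,\dots,1$, we find $V^1_{1,k}=O(1)$ for all $k\ge0$. Then $X^1_1$ has no linear part, which is a contradiction. The upper bound is Corollary 6. $\square$

For generic systems, the flat output $y=Cx$ of the linearization is thus optimal in every degree. No nonlinear correction of it saves a shift.

### 5.3 Single-input Systems

Let $m=1$ and $n\ge2$, and omit the index $j$. We use a time-reversed variant of the formal normal forms of [7], [16], and include its short proof.

**Lemma 11.** *After a formal state transformation whose linear part is the identity,*

$$g_{i+1}=\theta_i+\xi\sum_{p=i+1}^n\theta_p\,h_{ip}(\xi,\theta_1,\dots,\theta_p),\qquad i=1,\dots,n-1.\tag{11}$$

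*Proof.* Write $\theta_0=\xi$ and proceed degree by degree. Consider a transformation $\bar x_i=x_i+\psi_i(x)$ with $\psi_i$ homogeneous of degree $D\ge2$. It leaves the terms of lower degree unchanged. In degree $D$, it adds

$$\psi_{i+1}(\theta_0,\dots,\theta_{n-1})-\psi_i(\theta_1,\dots,\theta_n)$$

to $g_{i+1}$.

A monomial of $g_{i+1}$ that does not contain $\theta_0$ can be removed by $\psi_i$. It reappears in $g_i$ with all indices lowered by one, or disappears if $i=1$. After finitely many such steps, all monomials of degree $D$ contain $\theta_0$.

A monomial of $g_{i+1}$ whose indices are all at most $i$ can be removed by $\psi_{i+1}$. It reappears in $g_{i+2}$ with all indices raised by one, or disappears if $i+1=n$. Repeating this step eliminates it. The remaining monomials are those in (11). $\square$

Such a transformation changes neither the degree nor the length of a parameterization. Put $\nu_{ip}=1+\operatorname{ord}h_{ip}$, which is infinite if $h_{ip}=0$.

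**Theorem 12.** *For a single-input system with normal form (11),*

$$\gamma=\max_{1\le i<p\le n}\frac{p-i}{\nu_{ip}},\tag{12}$$

*and $\gamma N\le R(N)\le\gamma(N-1)+n$ for all $N$.*

*Proof.* Denote the right-hand side of (12) by $\gamma_0$. For $q>i$,

$$\operatorname{ord}\partial_{\theta_q}g_{i+1}\ge\min_{p\ge q}\nu_{ip}.\tag{13}$$

*Upper bound.* Take the formal parameterization with $CX=y$ from Corollary 6. By (13), every nonzero entry of $J$ satisfies $\gamma_0\operatorname{ord}J_{lq}\ge q-l+1$. We sum these inequalities along a product of $k$ entries in (8). A nonzero product has an order $o$ with $\gamma_0o\ge k-n+1$. Hence $V_k=O(N)$ for $k>\gamma_0(N-1)+n-1$, and $R(N)\le\gamma_0(N-1)+n$.

*Lower bound.* Suppose that $\gamma<\gamma_0$, and put $\lambda_0=1/\gamma_0$. Among the pairs that attain the maximum in (12), choose $(i_0,p)$ with $p$ maximal. Choose $\lambda>\lambda_0$ so close to $\lambda_0$ that $\lambda\gamma<1$ and $\nu_{iq}>\lambda(q-i)$ whenever $q>p$.

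By Corollary 6, there is an $N$ with $N/R(N)>\lambda$. For the corresponding formal parameterization of Proposition 5, the numbers

$$b(k,i)=\operatorname{ord}V_{i,k}+\lambda(i-k),\qquad k\ge0,$$

tend to infinity with $k$. They therefore attain a finite minimum $\mu$.

Row $i+1$ of (9) reads

$$V_{i+1,k}-\partial_\xi g_{i+1}\,V_{1,k}=\sum_q\partial_{\theta_q}g_{i+1}\;\delta V_{q,k-1}.\tag{14}$$

Define the weight of a term in (14) as its order plus $\lambda(i+1-k)$. The first term has weight $b(k,i+1)$, and the second has weight greater than $\mu$. Since $(\delta X,CX)$ is a submersion, the $q$-th term on the right has weight $b(k-1,q)+e_{iq}$, where

$$e_{iq}=\operatorname{ord}\partial_{\theta_q}g_{i+1}-\lambda(q-i).$$

We have $e_{ii}=0$. Moreover, $e_{iq}>0$ for $q<i$ and, by (13), for $q>\max\{i,p\}$.

We show that the minimum $\mu$ is attained at a pair with second entry $p$.

- Let $b(k,i+1)=\mu$ with $i\ge p$. The left-hand side of (14) has weight $\mu$, and all terms on the right with $q\ne i$ have larger weight. Hence $k\ge1$ and $b(k-1,i)=\mu$.
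- Let $b(k-1,i)=\mu$ with $i<p$. By (11), the coefficient of $\xi^0$ on the right-hand side of (14) is $\delta V_{i,k-1}$. By (1), this side has weight at most $\mu$. Hence $b(k,i+1)=\mu$.

Repeating one of these steps gives a $k\ge1$ with $b(k-1,p)=\mu$. Consider (14) for this $k$ and for $i=i_0$.

The summand with index $p$ in (11) contributes a term of order exactly $\nu_{i_0p}$ to $\partial_{\theta_p}g_{i_0+1}$. The summands with larger index contribute only higher orders. Therefore

$$e_{i_0p}=(\lambda_0-\lambda)(p-i_0)<0 .$$

For $i_0<q<p$, inequality (13) gives $e_{i_0q}\ge(\lambda_0-\lambda)(q-i_0)>e_{i_0p}$. All remaining $e_{i_0q}$ are nonnegative. So the term $q=p$ has strictly smaller weight than every other term of (14), which is impossible.

Hence $\gamma=\gamma_0$, and $R(N)\ge\gamma N$ follows from Corollary 6. $\square$

## 6 The Effect of Backward-shifts

The lower bounds of Section 5 rest on the invertibility of $T(0)$. If a parameterization with backward-shifts is shifted so that it starts with $y_{[0]}$, this property is lost, and much shorter parameterizations become possible.

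### 6.1 A Secant Construction

The linearization of $E$ at $X$ is the operator

$$L_X\eta=\eta-\partial_\xi g\;C\eta-\partial_\theta g\;\delta\eta,$$

which takes values in $\ker C$. Combining right inverses of finite order with Newton's method is a known technique for underdetermined differential equations [5, Section 2.3]. We use two different right inverses alternately and evaluate them at the previous iterate. This produces the error recursion of the classical secant method and enlarges the window on only one side per step.

**Lemma 13.** *Let $d=\kappa-1\ge1$. There are operators*

$$G^+_X=\sum_{s=0}^{d-1}G_s(\delta^{-d}X,\dots,\delta^dX)\,\delta^s,\qquad G^-_X=\sum_{s=-d}^{-1}G_s(\delta^{-d}X,\dots,\delta^dX)\,\delta^s$$

*with analytic matrices $G_s$ such that $L_XG^\pm_Xe=e$ for all tuples of series $X$ without constant terms and all $e$ with $Ce=0$.*

*Proof.* Replace $X$ by an arbitrary sequence $x(t)$ of states near the origin. The operator $L$ maps sequences $\eta$ supported in $[t_0+1,t_0+d]$ to $\ker C$-valued sequences supported in $[t_0,t_0+d]$. This restriction is a finite matrix that depends analytically on $x(t_0),\dots,x(t_0+d+1)$.

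At the origin, the equations $L\eta=e$ read

$$\eta^j_{i+1}(t)-\eta^j_i(t+1)=e^j_{i+1}(t),\qquad t_0\le t\le t_0+d,$$

with $\eta(t_0)=\eta(t_0+d+1)=0$. They split into chains with fixed $j$ and fixed $t+i$. A chain links at most $\kappa_j\le d+1$ values of $\eta$ at consecutive times. At most one of these values is prescribed, so every chain can be solved recursively.

The finite matrix is thus surjective and has an analytic right inverse near the origin. Apply it to right-hand sides concentrated at $t_0+d$ and sum over all $t_0$. This gives $G^+$. Right-hand sides concentrated at $t_0$ give $G^-$. In both cases the coefficients occurring in $\eta(t)$ depend only on $x(t-d),\dots,x(t+d)$. $\square$

**Theorem 14.** *For every $r\ge1$ there is a flat approximate parameterization of length $(\kappa-1)r+1$ and degree $\Phi_{r+2}-1$. In particular,*

$$R^\pm(N)\le(\kappa-1)\log_\tau N+\mathrm{const}.$$

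*Proof.* For $\kappa=1$, take $X=y$. Otherwise let $X^{(0)}=0$, let $X^{(1)}$ be the linear parameterization $x^j_i=y^j_{[i-1]}$, and define

$$X^{(r+1)}=X^{(r)}-\eta^{(r)},\qquad \eta^{(r)}=G^\pm_{X^{(r-1)}}E(X^{(r)}),\tag{15}$$

with $G^+$ for odd $r$ and $G^-$ for even $r$.

We claim that $E(X^{(r)})=O(\Phi_{r+2})$ and $X^{(r)}-X^{(r-1)}=O(\Phi_{r+1})$. This holds for $r=1$. If it holds for $r$, then $\eta^{(r)}=O(\Phi_{r+2})$, and Taylor expansion gives

$$E(X^{(r+1)})=\big(L_{X^{(r-1)}}-L_{X^{(r)}}\big)\eta^{(r)}+O(2\Phi_{r+2})=O(\Phi_{r+1}+\Phi_{r+2}).$$

This proves the claim. All corrections are $O(2)$, so $T=I$ throughout.

It remains to count the shifts. Let $I_1=[0,d]$. Obtain $I_{r+1}$ from $I_r$ by adding $d$ integers on the right for odd $r$, and on the left for even $r$. We show by induction that $X^{(r)}$ involves only the $y_{[k]}$ with $k\in I_r$.

The shifts of $E(X^{(r)})$ in (15) involve only $I_r+[0,d]$ for odd $r$, and only $I_r+[-d,0]$ for even $r$. In both cases this set is $I_{r+1}$. The coefficients of $G^\pm$ are constant for $r=1$. For $r\ge2$, they involve only $I_{r-1}+[-d,d]=I_{r+1}$. Finally, $I_r$ contains $rd+1$ integers. $\square$

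By Proposition 3, every system satisfying the assumptions of Section 3 can therefore be linearized up to degree $N$ by a dynamic feedback with at most $m(\kappa-1)\log_\tau N+\mathrm{const}$ states.

### 6.2 Optimality

Define a bilinear map $B_0:\mathbb R^m\times\mathbb R^m\to\ker C$ by

$$B_0[\mathbf p,\mathbf q]=\sum_{l,j}\mathbf p^l\,\mathbf q^j\;\partial_{\xi^l}\partial_{\theta^j_{\kappa_j}}g(0).$$

The matrix $H$ of Theorem 10 represents one of its components.

**Theorem 15.** *Assume one of the following:*

*(a) $m=1$ and $P_{\bar k}\ne0$;*

*(b) $B_0[\mathbf p,\mathbf q]\ne0$ for all nonzero $\mathbf p,\mathbf q\in\mathbb R^m$.*

*Then there is a constant $c\ge1$, with $c=1$ in case (b), such that every approximate parameterization of degree $N$ and length $R$ satisfies*

$$N\le c\,(\Phi_{R+1}-1).$$

*In particular, $R^\pm(N)\ge\log_\tau N-\mathrm{const}$.*

*Proof.* By (3), $\partial_\theta g$ has constant rank $n-m$. Its kernel is spanned by the columns of a unique matrix $K(\theta,\xi)$ whose rows belonging to $\theta^j_{\kappa_j}$, $j=1,\dots,m$, form the identity. Put

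$$B[\mathbf p,\mathbf q]=\sum_l\mathbf p^l\,(\partial_{\xi^l}\partial_\theta g)\,K\mathbf q .$$

At the origin, $B$ equals $B_0$. Let $X$ be an approximate parameterization of degree $N$ and length $R$.

*Step 1.* We show that, with $B$ evaluated at $(\delta X,CX)$,

$$\operatorname{ord}B[\mathbf p,\mathbf q]\le\operatorname{ord}\mathbf p+\operatorname{ord}\mathbf q+c-1\tag{16}$$

for all $m$-tuples of series $\mathbf p,\mathbf q$, where $c$ does not depend on $X$.

In case (b), evaluate the lowest homogeneous parts of $\mathbf p$ and $\mathbf q$ at a real point where both are nonzero. Their image under $B_0$ is nonzero there, so (16) holds with $c=1$.

In case (a), pass to the normal form (11). By Theorems 8 and 12, some $h_{ip}$ is nonzero. Take $p$ maximal with this property. Then $g_1,\dots,g_p$ involve only $\xi,\theta_1,\dots,\theta_p$. We discard the other components of $g$ and $X$ for the rest of the proof. Thus we may assume $p=n\ge2$ and $\partial_{\theta_n}g\ne0$.

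Differentiating $\partial_\theta g\,K=0$ gives $B[1,1]=-\partial_\theta g\,\partial_\xi K$. If this vanished, then $\partial_\xi K$ would be a kernel vector with last entry zero, and hence zero. By (11), $K(\theta,0)$ is the last unit vector, so we would get $\partial_{\theta_n}g=0$. Therefore $B\ne0$. Since $(\delta X,CX)$ is a submersion, (16) holds with $c=1+\operatorname{ord}B$.

*Step 2.* Put $a_k=\min\{N,\operatorname{ord}\partial_kX\}$ for $k\in\mathbb Z$. We show that, for $i<j$,

$$\min\{a_{i-1},a_{j+1}\}\le a_i+a_j+c .\tag{17}$$

Let $M$ be the left-hand side. We may assume $a_i,a_j<M$. Choose the derivative $\partial'$ with respect to a component of $y_{[i]}$ such that $\operatorname{ord}\partial'X=a_i$. Choose the derivative $\partial''$ with respect to a component of $y_{[j+1]}$ such that $\operatorname{ord}\partial''\delta X=a_j$. By the definition of $M$,

$$\partial'\delta X=O(M),\qquad\partial''X=O(M).$$

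Since $M\le N$, applying $\partial'$ and $\partial''$ separately to (6) gives

$$\partial'X=\partial_\xi g\;C\partial'X+O(M),\qquad\partial_\theta g\;\partial''\delta X=O(M).$$

Hence $\mathbf p=C\partial'X$ has order $a_i$, and $\partial''\delta X=K\mathbf q+O(M)$ for some $\mathbf q$ of order $a_j$.

Now apply $\partial'\partial''$ to (6). Both $\partial'\partial''X$ and $\partial'\partial''\delta X$ are $O(M-1)$. Every term with a second derivative of $g$ contains a factor $\partial'\delta X$ or $\partial''X$, except the one that pairs $C\partial'X$ with $\partial''\delta X$. Thus $B[\mathbf p,\mathbf q]=O(M-1)$, and (16) yields (17).

*Step 3.* The linear part of $X^1_2$ is the shift of the nonzero linear part of $X^1_1$. So there are $i<j$ with $a_i=a_j=0$. Enlarge the interval $[i,j]$ repeatedly by one integer, on a side where the minimum in (17) is attained.

The numbers $a_i+c$ and $a_j+c$ at the end points both start at $c$. Each step replaces one of them by a number that does not exceed their sum. By induction, after $k$ steps the larger is at most $c\Phi_{k+2}$ and the smaller at most $c\Phi_{k+1}$.

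After at most $R-1$ steps, an end point lies outside the window of $X$, where $a_k=N$. Hence $N+c\le c\,\Phi_{R+1}$. $\square$

Condition (b) is generic for $n\ge3m-1$. Indeed, the pairs of directions $(\mathbf p,\mathbf q)$ form a compact manifold of dimension $2m-2$, and $B_0[\mathbf p,\mathbf q]=0$ imposes $n-m$ conditions. For $\kappa=2$, the bounds of Theorems 14 and 15 coincide.

**Corollary 16.** *Let $\kappa=2$ and assume (b), as is the case for generic systems with $n=2$ and $m=1$. The highest degree attainable with length $R\ge2$ is exactly $R-1$ for forward-flat parameterizations, and exactly $\Phi_{R+1}-1$ for flat ones.*

*Proof.* The second statement follows from Theorem 14 with $r=R-1$ and Theorem 15 with $c=1$.

For the first, note that $\dim\ker C\le m$. By (b), the map $B_0[\mathbf p,\cdot\,]$ is injective for every $\mathbf p\neq0$, and hence onto $\ker C$. Its component $\mathbf p^{T}H$ is therefore nonzero. Thus $\det H\ne0$, and Theorem 10 applies. $\square$

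## 7 Examples

The first example shows which growth rates occur. The second is a flat system for which $R(N)$ is unbounded.

### 7.1 A Family of Single-input Systems

For integers $n\ge2$ and $\nu\ge1$, consider

$$x_1^+=x_2+(x_1)^\nu u,\qquad x_i^+=x_{i+1}\quad(1<i<n),\qquad x_n^+=u .$$

Here $g_2=\theta_1-\xi^\nu\theta_n$, and the other components of $g$ are linear. The system is already in the form (11), and Theorem 12 gives $\gamma=(n-1)/\nu$. Every positive rational number is thus the growth rate of a polynomial system.

The case $n=2$, $\nu=1$ is the system (7). By Corollary 16, the highest attainable degrees are as follows.

| Length $R$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Forward-shifts only | 1 | 2 | 3 | 4 | 5 | 9 |
| Forward- and backward-shifts | 1 | 2 | 4 | 7 | 12 | 88 |

The first difference occurs for $R=4$. Two steps of (15), followed by truncation, give

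$$x_1=y-y_{[-1]}\,y\,y_{[2]},\qquad x_2=y_{[1]}-y\,y_{[2]}+y_{[-1]}\,y\,(y_{[2]})^2,\qquad u=\delta x_2 .$$

Substitution confirms that this parameterization has degree four:

$$x_2+x_1u-\delta x_1=(y)^2\,y_{[1]}(y_{[3]})^2+y_{[-1]}\,y\,y_{[1]}y_{[2]}y_{[3]}+O(7).$$

### 7.2 A Flat System with Linear Growth

Consider the two-input system

$$s_1^+=s_1+s_2+s_2u^2-s_3u^1,\qquad s_2^+=u^1,\qquad s_3^+=u^2,$$

where superscripts are component indices. In the coordinates $x^1_1=s_1$, $x^1_2=s_1+s_2$, $x^2_1=s_3$, we have $(\kappa_1,\kappa_2)=(2,1)$ and

$$g^1_2=\theta^1_1+(\xi^1-\theta^1_1)\,\theta^2_1+\xi^2\,(\theta^1_2-\theta^1_1)+O(3).$$

Hence $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and Theorem 10 gives $R(N)=N+1$.

On the other hand, $y=(s_1+s_2\,s_{3,[-1]},\ s_3)$ is an exact flat output with one backward-shift. The corresponding parameterization is

$$s_3=y^2,\qquad s_2=\frac{y^1_{[1]}-y^1}{1+y^2_{[1]}-y^2_{[-1]}},\qquad s_1=y^1-s_2\,y^2_{[-1]} .$$

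Thus $R^\pm(N)\le3$ for all $N$. In particular, the restriction to one input in case (a) of Theorem 15 cannot be dropped.

## 8 Conclusion

For analytic systems with a controllable linearization and independent inputs, the last codistribution of the forward-flatness test has a quantitative meaning. If it is nonzero, each additional forward-shift gains, on average, only a bounded number of degrees of accuracy. With backward-shifts, the degree can grow exponentially in the number of shifts. We have determined the forward rate for generic systems and for single-input systems, and both optimal degrees exactly under the assumptions of Corollary 16.

Three questions remain open. For nongeneric multi-input systems we have only bounds for $\gamma$, and we do not know whether it is always rational. Theorem 8 makes no statement about equilibria that are not regular and have $P_{\bar k}=0$. Finally, for $\kappa>2$ the logarithmic bounds of Theorems 14 and 15 differ by the factor $\kappa-1$.
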